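\documentclass[letterpaper,12pt,headings=normal,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}
\addtokomafont{sectioning}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ridge}{\mathcal{R}}
\newcommand{\dvec}{\boldsymbol{d}}
\newcommand{\rvec}{\boldsymbol{r}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\Large A sharp trade-off between depth, indegree and width\\ for sparse maxout networks}
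\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\textbf{Abstract.}
Sparse maxout networks of small depth cannot represent the maximum of $n$ numbers, but they can approximate it if they are wide enough.
We determine how wide.
Let $k$ be the rank of the fully connected first layer times the product of the indegrees of the later hidden layers.
For all $k$ up to a constant fraction of $n$, approximating the $t$-th largest of $n$ numbers, $t\leq\lceil n/2\rceil$, to constant accuracy takes width $\exp(\Theta(\min\{\sqrt{nt},nt/k\}))$, up to a factor $n^2$.
For the maximum and indegree two, the first $\frac12\log_2 n$ layers thus leave the order of the exponent unchanged, after which it decays geometrically with the depth.
The median needs width $2^{\Theta(n)}$ up to depth $\log_2 n-O(1)$, although two fully connected hidden layers of linear width suffice.
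The lower bounds hold in mean square, for unbounded weights and for arbitrary activations.
They follow from a restriction theorem that turns sparse networks into polynomials of low degree.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a sparse network, a neuron reads only a few neurons of the preceding layer.
\citet{GH25} studied such networks with maxout activations, keeping the first layer and the output fully connected, and proved that no width makes up for missing depth.
With indegree and rank two, $\ell$ hidden layers compute exactly the linear combinations of maxima of $2^\ell$ linear functions.
Hence the maximum of $n$ numbers takes $\lceil\log_2 n\rceil$ hidden layers.
We now know that this hierarchy is an effect of sparsity, as two fully connected hidden layers represent every continuous piecewise linear function \citep{BHRSY26}.

The hierarchy concerns exact representation, and it disappears once any error is tolerated on a bounded domain.
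Indeed, networks with one hidden layer count as sparse in this model, and they are universal approximators \citep{LLPS93}.
So width does compensate for sparsity, and the question is how much of it is needed.
Obstructions to exact representation do not answer this.
A lower bound has to rule out that neurons with huge weights, looking in arbitrary directions, nearly cancel and leave a good approximation behind.

This article answers the question for the maximum, the median, and all order statistics in between.

\paragraph{Our Contributions.}
Consider networks with $\ell$ hidden layers, rank $r$ and indegree $d$, and put $k=rd^{\ell-1}$.
Section~\ref{sec:networks} allows these parameters to vary between layers.
Let $W$ be the least width for which such a network approximates the $t$-th largest coordinate on $[-1,1]^n$, where $t\leq\lceil n/2\rceil$, up to a fixed error $\eps\leq1/30$.
Our main result, Theorem~\ref{thm:main}, states that for $k\leq cn$,
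\begin{equation*}
\exp\big(c\min\{\sqrt{nt},\,nt/k\}\big)\;\leq\; W\;\leq\; n^2\exp\big(C_\eps\min\{\sqrt{nt},\,nt/k\}\big).
\end{equation*}
In the regime of the second term we also determine the dependence on $\eps$.
For $d=r=2$, we obtain the following picture.
\begin{itemize}
\item For the maximum, $\log W$ has order $\sqrt n$ at all depths up to $\frac12\log_2n$. It then has order $n/2^\ell$, until the width becomes polynomial at depth $\log_2n-\log_2\log n$ (Corollary~\ref{cor:max}).
\item For the median, $W$ drops from $2^{\Theta(n)}$ to $O(n)$ within a constant number of layers around $\log_2n$. In particular, a fully connected network with two hidden layers and width $O(n)$ can force width $2^{\Omega(n)}$ on every sparse approximation of depth $\log_2 n-O(1)$ (Corollary~\ref{cor:dense}).
\end{itemize}
The lower bounds hold for the mean square error under a suitable density on the cube (Theorem~\ref{thm:lower}).
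For the median, the exponential bound also holds under the uniform distribution, at error $cn^{-3/2}$ (Theorem~\ref{thm:uniform}).

The main tool is Lemma~\ref{lem:derivatives}.
It bounds high derivatives of a smoothed sparse network in terms of the size of its \emph{output}, however large the individual neurons are.
From it we derive a restriction theorem (Theorem~\ref{thm:restriction}), which converts the approximate degree of any Boolean function into a bound on width (Corollary~\ref{cor:lifting}).

\paragraph{Further Related Work}
For exact representation, the hierarchy of \citet{GH25} builds on \citet{HBDS23}, \citet{KMPS23} and \citet{BBHSY26}.
We take from it the observation that a neuron of a sparse network depends on few linear forms.

For approximation, \citet{SRV24} show that one hidden layer with exponentially bounded weights needs width $n^{s}$ to approximate the maximum up to error $n^{-\Theta(s)}$ under the uniform distribution, for every fixed $s$.
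\citet{MDF22} approximate the maximum by symmetric combinations of smaller maxima, and \citet{DSV26} approximate the median by fully connected networks of constant depth and linear width.
Exponential lower bounds for one hidden layer were obtained for other targets with heavy-tailed distributions \citep{ES16}, with bounded weights \citep{Dan17}, and on domains of exponential radius \citep{Saf26}.
None of these works treats indegree constraints.

Our proofs borrow from complexity theory.
Bounding the rank of a matrix of partial derivatives is the method of \citet{NW97}.
Passing from approximate degree to bounds of rank type goes back to \citet{Raz03} and \citet{She11}.
The closest relative of our trade-off is the one between degree and weight of polynomials on the Boolean cube, where the exponent $n/k$ appears for the OR function \citep{BW17,BMTW19,HV19}.
There the building blocks are monomials in $k$ coordinates, and the cost is the size of their coefficients.
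Here they are arbitrary functions of $k$ arbitrary linear forms, and only their number is charged.
Our upper bounds adapt constructions from that literature.

\section{Sparse networks and ridge functions}\label{sec:networks}

We write $[n]=\{1,\ldots,n\}$, and $\log$ is the natural logarithm.
The letters $c$ and $C$ denote positive absolute constants that may differ between statements, while $C_\eps$ may depend on $\eps$.
For a real random variable $X$, put $\|X\|_2=(\E X^2)^{1/2}$.
The $t$-th largest coordinate of $x\in\R^n$ is $\ord_t(x)$, and $\med=\ord_{\lceil n/2\rceil}$.
As $\ord_{n+1-t}(x)=-\ord_t(-x)$, we always assume $1\leq t\leq\lceil n/2\rceil$.

An \emph{architecture} consists of a number $\ell\geq1$ of hidden layers, indegrees $\dvec=(n,d_2,\ldots,d_\ell)$, and ranks $\rvec=(r_1,\ldots,r_\ell)$ with all $r_i\geq2$.
Layer $0$ is the input.
A neuron of layer $i$ selects at most $d_i$ values from layer $i-1$ and returns the maximum of $r_i$ affine functions of them.
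The output is an affine function of all neurons of layer $\ell$.
This is the model of \citet{GH25} with biases added.
Note that a neuron can act as a ReLU or as an affine function, so surplus layers can copy their input.
The \emph{width} is the largest number of neurons in a hidden layer.
We call
\begin{equation*}
k\coloneqq r_1d_2\cdots d_\ell
\end{equation*}
the \emph{reach} of the architecture.
By $\dvec=\rvec=\mathbf2$ we mean that all ranks and all indegrees after the first are two, so that $k=2^\ell$.

\begin{definition}
A \emph{$k$-ridge function} on $\R^n$ has the form $x\mapsto G(Ax)$, where $A\in\R^{k\times n}$ and $G\colon\R^k\to\R$ is Borel measurable and locally bounded.
The set of sums of $N$ such functions is denoted by $\ridge_n(k,N)$.
\end{definition}

\begin{lemma}\label{lem:ridge}
A network of reach $k$ and width $N$ computes a function in $\ridge_n(k,N)$.
Moreover, if $g\in\ridge_n(k,N)$ and $\iota,\iota'\colon\R^{n'}\to\R^n$ are affine maps with the same linear part, then all linear combinations of $g\circ\iota$ and $g\circ\iota'$ lie in $\ridge_{n'}(k,N)$.
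\begin{proof}
By induction, a neuron of layer $i$ depends on at most $r_1d_2\cdots d_i$ linear forms.
The output weights and the output bias can be absorbed into the functions $G$.
For the second claim, let $T$ be the common linear part. Then both $G(A\iota(y))$ and $G(A\iota'(y))$ are functions of $ATy$.
\end{proof}
\end{lemma}

All lower bounds are proved for $\ridge_n(k,N)$.
They therefore persist if each neuron has its own locally bounded measurable activation, and they count only the last hidden layer.

For $F\colon\{0,1\}^m\to\{0,1\}$, the \emph{approximate degree} $\deg_\delta(F)$ is the least degree of a real polynomial that is within $\delta$ of $F$ on $\{0,1\}^m$.
By linear programming duality, if $\deg_\delta(F)>D$, there is $\psi\colon\{0,1\}^m\to\R$ with
\begin{equation}\label{eq:dual}
\sum_u|\psi(u)|=1,\qquad\sum_u\psi(u)F(u)>\delta,\qquad\sum_u\psi(u)q(u)=0\quad\text{if }\deg q\leq D.
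\end{equation}
Let $|u|$ be the number of ones in $u$.
We rely on the following bound.
It is contained in \citet[Theorem~1 and Section~2]{dW08} for $\delta\geq2^{-m}$ and follows by monotonicity for smaller~$\delta$.

\begin{theorem}[\citealp{Pat92,BCWZ99}]\label{thm:degree}
There is $c_0>0$ such that, for integers $1\leq s\leq m/2$ and $0<\delta\leq1/3$, the function $F(u)=\one[|u|=s-1]$ on $\{0,1\}^m$ satisfies
\begin{equation*}
\deg_\delta(F)\geq c_0\sqrt{m\min\{m,\,s+\log(1/\delta)\}}.
\end{equation*}
\end{theorem}

\section{Derivatives and random restrictions}\label{sec:restriction}

In this section we show that a sparse network behaves like a polynomial of low degree when most of its inputs carry only noise.

Fix once and for all a probability density $\varphi=\omega^2$, where $\omega$ is smooth and supported in $[-\frac1{32},\frac1{32}]$.
Put $\chi=-\varphi'/\varphi$ where $\varphi>0$, and $\chi=0$ elsewhere.
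Then $\chi\varphi=-\varphi'$ everywhere, $\int\chi\varphi=0$, and $\int\chi^2\varphi\leq4\int(\omega')^2$.
So
\begin{equation*}
I\coloneqq\max\Big\{1,\int\chi^2\varphi\Big\}
\end{equation*}
is a finite absolute constant.
Let $Z',Z''$ be random vectors in $\R^n$ whose $2n$ coordinates are independent with density $\varphi$.
Our noise is $Z=Z'+Z''\in[-\frac1{16},\frac1{16}]^n$.
For $S\subseteq[n]$, write $\partial_S=\prod_{i\in S}\partial/\partial x_i$.

\begin{lemma}\label{lem:derivatives}
Let $g\in\ridge_n(k,N)$ and $h(x)=\E g(x+Z)$.
There are numbers $\lambda_S\geq0$, indexed by the nonempty sets $S\subseteq[n]$, such that
\begin{equation*}
\sum_{|S|=j}\lambda_S\leq N\binom{k+j-1}{j}
\qquad\text{and}\qquad
|\partial_S^2h(x)|\leq\lambda_S\,I^{|S|}\,\|g(x+Z)\|_2
\end{equation*}
for all $j\geq1$, all nonempty $S$, and all $x\in\R^n$.
\begin{proof}
The function $h$ is smooth.
Fix $j$ and consider the symmetric matrix
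\begin{equation*}
H(x)=\big(\partial_S\partial_Th(x)\big)_{|S|=|T|=j}.
\end{equation*}
We first show that its columns lie in a small subspace that does not depend on $x$.
Let $G(Ax)$ be one of the summands of $g$, and let $h_0$ be its smoothed version.
Then $\partial_Th_0$ is smooth and invariant under translations by $\ker A$.
Hence $\partial_Th_0(x)=G_T(Ax)$ for a smooth function $G_T$.
By the chain rule,
\begin{equation*}
\partial_S\partial_Th_0(x)=\sum_{\alpha\in\N_0^k,\ \alpha_1+\ldots+\alpha_k=j}(\partial^\alpha G_T)(Ax)\,v_\alpha(S),
\end{equation*}
where $v_\alpha(S)$ is the coefficient of $y^\alpha$ in $\prod_{i\in S}y^\top Ae_i$.
The $\binom{k+j-1}{j}$ vectors $v_\alpha$ depend only on $A$.
Let $\Pi$ be the orthogonal projection onto the span of these vectors for all $N$ summands.
Then $H(x)=\Pi H(x)$, and by symmetry $H(x)=\Pi H(x)\Pi$.
With $e_S$ denoting the standard basis vector indexed by $S$, put $\lambda_S=\|\Pi e_S\|^2$.
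These numbers sum to the rank of $\Pi$, which gives the first inequality.

Next we bound the operator norm of $H(x)$.
Put $\chi_S(z)=\prod_{i\in S}\chi(z_i)$.
In the convolution defining $h$, let $\partial_S$ act on the density of $Z'$ and $\partial_T$ on that of $Z''$.
This yields
\begin{equation*}
\partial_S\partial_Th(x)=\E\big[g(x+Z)\,\chi_S(Z')\,\chi_T(Z'')\big].
\end{equation*}
The variables $\chi_S(Z')$ with $|S|=j$ are pairwise orthogonal and have second moment at most $I^j$.
For any vector $w$, the Cauchy--Schwarz inequality and the independence of $Z'$ and $Z''$ give
\begin{equation*}
|w^\top H(x)w|\leq\|g(x+Z)\|_2\,\Big\|\sum_Sw_S\chi_S(Z')\Big\|_2^2\leq\|g(x+Z)\|_2\,I^j\,\|w\|^2.
\end{equation*}
For $w=\Pi e_S$, the left-hand side is $|\partial_S^2h(x)|$ and $\|w\|^2=\lambda_S$.
\end{proof}
\end{lemma}

Two features of the lemma are essential.
The numbers $\lambda_S$ are the same at every point $x$.
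Also, differentiating twice in each variable lets the projection act on both sides, so that we gain $\lambda_S$ rather than $\sqrt{\lambda_S}$.
This is what leads to the sharp exponent $n/k$.

To make second derivatives appear, we encode both values of a bit by distributions with mean zero.
Put $a=7/8$.
Let $\sigma_i$ be uniform on $\{-1,1\}$ and $\tau_i$ uniform on $[-a,a]$, independently of each other and of $Z$.
For $B\subseteq[n]$ and $u\in\{0,1\}^B$, define
\begin{equation*}
X_u=a\sum_{i\in B}u_i\sigma_ie_i+Z,\qquad \tau_B=\sum_{i\in B}\tau_ie_i,\qquad Y_B=\tau_B+Z.
\end{equation*}
Both $X_u$ and $Y_B$ lie in $[-\frac{15}{16},\frac{15}{16}]^n$.
The $i$-th coordinate of $X_u$ has absolute value at least $\frac{13}{16}$ if $i\in B$ and $u_i=1$, and at most $\frac1{16}$ otherwise.
We call a random set $B$ \emph{$p$-spread} if $\Prob(S\subseteq B)\leq p^{|S|}$ for all $S$.

\begin{theorem}\label{thm:restriction}
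Let $g\in\ridge_n(k,N)$ and $D\in\N_0$.
For every $B\subseteq[n]$ there are a polynomial $q_B$ of degree at most $D$ and a number $\rho_B\geq0$ with
\begin{equation*}
|\E g(X_u)-q_B(u)|\leq\rho_B\,\|g(Y_B)\|_2\qquad\text{for all }u\in\{0,1\}^B,
\end{equation*}
such that the following holds. If $B$ is random and $p$-spread, and $1\leq z\leq1/(2Ip)$, then
\begin{equation*}
\E\rho_B\leq Nz^{-D}e^{2zIpk}.
\end{equation*}
\begin{proof}
Put $\kappa_0(s)=-(a-|s|)^2/2$ and $\kappa_1(s)=(a^2-s^2)/2$, which are bounded by one in absolute value on $[-a,a]$.
Integrating by parts twice gives the error formulas of the midpoint and trapezoidal rules,
\begin{equation*}
\E f(au_i\sigma_i)=\E\big[f(\tau_i)+\kappa_{u_i}(\tau_i)f''(\tau_i)\big],
\end{equation*}
for smooth $f\colon\R\to\R$ and $u_i\in\{0,1\}$.
We apply this in each coordinate $i\in B$ to the function $h$ of Lemma~\ref{lem:derivatives} and obtain
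\begin{equation*}
\E g(X_u)=\sum_{S\subseteq B}\E\Big[\partial_S^2h(\tau_B)\prod_{i\in S}\kappa_{u_i}(\tau_i)\Big].
\end{equation*}
The term indexed by $S$ depends only on the bits $u_i$ with $i\in S$, so it is a polynomial of degree at most $|S|$.
For $S\neq\emptyset$, Lemma~\ref{lem:derivatives} and Jensen's inequality bound it by $\lambda_SI^{|S|}\|g(Y_B)\|_2$ in absolute value.
Let $q_B$ be the sum of the terms with $|S|\leq D$, and let $\rho_B=\sum_{S\subseteq B,\,|S|>D}\lambda_SI^{|S|}$.
This gives the first claim.
As the $\lambda_S$ do not depend on $B$,
\begin{equation*}
\E\rho_B\leq N\sum_{j>D}\binom{k+j-1}{j}(Ip)^j\leq Nz^{-D}\sum_{j\geq0}\binom{k+j-1}{j}(zIp)^j=Nz^{-D}(1-zIp)^{-k}.
\end{equation*}
Finally, $(1-y)^{-1}\leq e^{2y}$ for $0\leq y\leq1/2$.
\end{proof}
\end{theorem}

As a first application, consider an arbitrary Boolean function placed after a pooling step.

\begin{corollary}\label{cor:lifting}
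Let $F\colon\{0,1\}^m\to\{0,1\}$ be nonconstant, and split $n=mb$ coordinates into $m$ blocks of size $b\geq4I$.
Let $f\colon[-1,1]^n\to[0,1]$ satisfy $f(x)=F(u)$ whenever, for each $i$, the largest absolute value in block $i$ is at least $3/4$ if $u_i=1$ and at most $1/4$ if $u_i=0$.
If $g\in\ridge_n(k,N)$ is within $1/4$ of $f$ on $[-1,1]^n$, then
\begin{equation*}
N\geq\tfrac1{30}\,2^{\deg_{1/3}(F)}e^{-4Ik/b}.
\end{equation*}
\begin{proof}
Let $B$ contain one independent uniform element of each block.
This set is $(1/b)$-spread, and $f(X_u)=F(u)$.
Apply Theorem~\ref{thm:restriction} with $D=\deg_{1/3}(F)-1$ and $z=2$.
The polynomial $q_B$ is within $\frac14+\frac54\rho_B$ of $F$, which forces $\rho_B>\frac1{15}$ for every such $B$.
\end{proof}
\end{corollary}

\section{Lower bounds on the width of sparse networks}\label{sec:lower}

We now apply the restriction theorem to order statistics.

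\begin{theorem}\label{thm:lower}
There is $c>0$ with the following property.
Let $1\leq k\leq cn$ and $e^{-cn}\leq\eps\leq1/30$, and put $L=t+\log(1/\eps)$.
There is an absolutely continuous probability measure $\mu$ on $[-1,1]^n$, depending only on $n,k,t,\eps$, such that every $g\in\ridge_n(k,N)$ with $\|g-\ord_t\|_{L^2(\mu)}\leq\eps$ satisfies
\begin{equation*}
\log N\geq c\min\{\sqrt{nL},\,nL/k\}.
\end{equation*}
\begin{proof}
We take $c$ small, so that $n\geq1/c$ is large and $L\leq n$.
Let $m$ be an integer with $2\leq m\leq n/(32I)$, to be chosen at the end.
Put
\begin{equation*}
n'=\lfloor n/4\rfloor,\qquad s=\min\{t,\lfloor m/2\rfloor\},\qquad F(u)=\one[|u|=s-1]\quad\text{for }u\in\{0,1\}^m.
\end{equation*}
Let $D=\deg_{10\eps}(F)-1$, and choose $\psi$ as in \eqref{eq:dual} for $\delta=10\eps$.
The vectors $X_u$ and $Y_B$ are taken in $\R^{n'}$, and for $|B|=m$ we identify $\{0,1\}^B$ with $\{0,1\}^m$.

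\emph{Encoding $F$.}
For $y\in\R^{n'}$, $\theta\in\{\frac18,\frac58\}$ and $\xi\in[-\frac1{32},\frac1{32}]^n$, define
\begin{equation*}
\iota_{\theta,\xi}(y)=\big(y,\,-y,\,\theta,\,\underbrace{a,\ldots,a}_{t-s},\,-a,\ldots,-a\big)+\xi\in\R^n.
\end{equation*}
There is enough room, since $2n'+1+t-s\leq n$.
For fixed $\xi$, put
\begin{equation*}
\tilde g=2\big(g\circ\iota_{5/8,\xi}-g\circ\iota_{1/8,\xi}\big),\qquad
\tilde f=2\big(\ord_t\circ\,\iota_{5/8,\xi}-\ord_t\circ\,\iota_{1/8,\xi}\big).
\end{equation*}
Lemma~\ref{lem:ridge} gives $\tilde g\in\ridge_{n'}(k,N)$.
Raising one coordinate by $1/2$ raises $\ord_t$ by an amount in $[0,1/2]$, so $0\leq\tilde f\leq1$.

In $\iota_{\theta,\xi}(X_u)$, the coordinate containing $\theta$ lies in $[\frac3{32},\frac{21}{32}]$.
Of the other coordinates, exactly $|u|+t-s$ are at least $\frac{25}{32}$, and the rest are at most $\frac3{32}$.
If $|u|=s-1$, the coordinate containing $\theta$ is therefore the $t$-th largest.
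Otherwise $\ord_t$ takes the same value for both choices of $\theta$.
Hence $\tilde f(X_u)=F(u)$.

\emph{The measure.}
Choose $\xi$, $\theta$ and an $m$-element set $B\subseteq[n']$ independently and uniformly.
With probability $1/2$, let $y=X_u$, where $u$ is drawn from $|\psi|$.
Otherwise let $y=Y_B$.
Let $\mu$ be the law of $\iota_{\theta,\xi}(y)$.
It is supported in the cube and is absolutely continuous because of $\xi$.

\emph{Applying the restriction theorem.}
For fixed $\xi$ and $B$, put
\begin{equation*}
e_B=\sum_u|\psi(u)|\,\|(\tilde g-\tilde f)(X_u)\|_2^2+\|(\tilde g-\tilde f)(Y_B)\|_2^2.
\end{equation*}
From $(2v-2w)^2\leq8(v^2+w^2)$ we get $\E e_B\leq32\|g-\ord_t\|_{L^2(\mu)}^2\leq32\eps^2$, where the expectation is over $\xi$ and $B$.
Fix $\xi$ so that this bound holds for the expectation over $B$ alone.
The set $B$ is $p$-spread for $p=m/n'\leq8m/n\leq1/(4I)$.
We apply Theorem~\ref{thm:restriction} to $\tilde g$ with $z=2$.
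By Markov's inequality, some $B$ satisfies both
\begin{equation*}
e_B\leq64\eps^2\qquad\text{and}\qquad\rho_B\leq3N2^{-D}e^{32Ikm/n}.
\end{equation*}
For this $B$ we have $\|\tilde g(Y_B)\|_2\leq1+8\eps\leq2$.
Since $\psi$ is orthogonal to $q_B$,
\begin{align*}
10\eps<\sum_u\psi(u)F(u)
&=\sum_u\psi(u)\,\E(\tilde f-\tilde g)(X_u)+\sum_u\psi(u)\big(\E\tilde g(X_u)-q_B(u)\big)\\
&\leq\sqrt{e_B}+2\rho_B\leq8\eps+2\rho_B.
\end{align*}
Thus $\rho_B>\eps$, and so $N\geq\frac\eps6\,2^{\deg_{10\eps}(F)}e^{-32Ikm/n}$.
We have $s\geq\min\{t,m/3\}$ and $\log\frac1{10\eps}\geq\frac14\log\frac1\eps$.
With $c_1=(c_0\log2)/2$, Theorem~\ref{thm:degree} now gives
\begin{equation}\label{eq:tradeoff}
\log N\geq c_1\sqrt{m\min\{m,L\}}-32Ikm/n-2\log(1/\eps).
\end{equation}

\emph{Choosing $m$.}
Put $\Lambda=\min\{\sqrt{nL},nL/k\}$ and note that $\Lambda\geq L$.
Fix an absolute constant $0<\gamma\leq1/(32I)$ with $32I\gamma\leq\frac{c_1}2\sqrt{\gamma/2}$, and let $m=\lfloor\gamma\Lambda^2/L\rfloor$.
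Since $1/c\leq\Lambda^2/L\leq n$, this choice is admissible for $c\leq\gamma/2$, and then $m\geq\gamma\Lambda^2/(2L)$.

If $m\geq L$, we use $\sqrt{mL}\geq\sqrt{\gamma/2}\,\Lambda$ and $km/n\leq\gamma\Lambda$.
They show that the first two terms of \eqref{eq:tradeoff} contribute at least $\frac{c_1}2\sqrt{\gamma/2}\,\Lambda$.
If $m<L$, these terms contribute at least $(c_1-32Ic)m\geq c_1m/2$ for small $c$.
In both cases the contribution is at least $c_1\gamma\Lambda/4$.
Finally, $\log(1/\eps)\leq\min\{L,cn\}$ and $k\leq cn$ imply $\log(1/\eps)\leq\sqrt c\,\Lambda$.
Hence $\log N\geq(c_1\gamma/4-2\sqrt c)\Lambda\geq c\Lambda$ for small $c$.
\end{proof}
\end{theorem}

The measure $\mu$ is tailored to the proof.
For the median, the uniform distribution is hard as well, once the error is polynomially small.

\begin{theorem}\label{thm:uniform}
There is $c>0$ such that, for $1\leq k\leq cn$, $N\leq e^{cn}$ and $x$ uniform on $[-1,1]^n$, every $g\in\ridge_n(k,N)$ satisfies
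\begin{equation*}
\|g(x)-\med(x)\|_2\geq cn^{-3/2}.
\end{equation*}
\begin{proof}
Again $n\geq1/c$ is large, and we may assume $\|g(x)\|_2\leq2$.
All terms $o(1)$ below are uniform in $g$.

\emph{Decomposing the uniform distribution.}
Let $\xi$ be uniform on $[-\frac1{32},\frac1{32}]$, and for an independent real random variable $y$ consider the point
\begin{equation}\label{eq:pair}
\big(\xi-\tfrac14+\tfrac y2,\ \xi-\tfrac14-\tfrac y2\big).
\end{equation}
Let $\nu_0,\nu_1,\nu_2$ be its laws for $y=Z_1$, for $y=au_1\sigma_1+Z_1$ with a fair bit $u_1$, and for $y=\tau_1+Z_1$.
They have bounded densities on $[-1,1]^2$.
So there is an absolute constant $0<\alpha\leq1/2$ with $\alpha\nu_i\leq\nu$ for all $i$, where $\nu$ is the uniform law on this square.
Fix $0<p\leq1/100$ with $2Ip\leq e^{-8/\alpha}$.
For a suitable probability measure $\nu_*$,
\begin{equation*}
\nu=\alpha(1-p)\nu_0+\alpha p\,\nu_1+(1-\alpha)\nu_*.
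\end{equation*}
We generate $x$ by drawing $\lfloor n/2\rfloor$ pairs of coordinates independently from this mixture, and a possible remaining coordinate uniformly.
Let $A$ be the set of pairs drawn from $\nu_0$ or $\nu_1$, and let $B\subseteq A$ be the set of those drawn from $\nu_1$.
Let $\mathcal F$ record $A$, the values $\xi$ of its pairs, and all coordinates outside these pairs.

Given $\mathcal F$, the point $x$ is an affine function of a vector $y\in\R^A$ by \eqref{eq:pair}, so $g(x)=\tilde g(y)$ with $\tilde g\in\ridge_{|A|}(k,N)$.
Moreover, $B$ contains each element of $A$ independently with probability $p$, and $y=X_u$ for uniform $u\in\{0,1\}^B$.
For a function $f$, put
\begin{equation*}
\Delta(f)=\E\big[(-1)^{|u|}f(x)\,\big|\,\mathcal F,B\big].
\end{equation*}
Then $\|g(x)-\med(x)\|_2\geq\E|\Delta(g)-\Delta(\med)|$.

\emph{The quantity $\Delta(g)$ is small.}
Let $D=\lfloor\alpha pn/4\rfloor$.
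With probability $1-o(1)$ we have $D<|B|\leq pn$.
In this case $(-1)^{|u|}$ is orthogonal to all polynomials of degree at most $D$, and Theorem~\ref{thm:restriction} gives $|\Delta(g)|\leq\rho_B\|\tilde g(Y_B)\|_2$, where the norm is conditional on $\mathcal F$ and $B$.
With $z=1/(2Ip)$ and $c\leq p/8$, the same theorem gives
\begin{equation*}
\E\rho_B\leq Ne^{k-8D/\alpha}=O(e^{-7pn/4}).
\end{equation*}
Replacing $X_u$ by $Y_B$ keeps the pairs independent and changes their law from $\nu$ to $\nu+\alpha p(\nu_2-\nu_1)\leq(1+p)\nu$.
Hence the unconditional second moment of $\tilde g(Y_B)$ is at most $4e^{pn/2}$.
Applying Markov's inequality to both factors shows that $|\Delta(g)|\leq e^{-pn}$ with probability $1-o(1)$.

\emph{The quantity $\Delta(\med)$ is not small.}
Let $J=(-\frac18,\frac18)$.
The coordinates in the pairs of $A$ avoid $J$, and exactly $|u|$ of them lie above $J$.
Let $v_1>\ldots>v_m$ be the coordinates of $x$ in $J$.
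Let $i_0$ be $\lceil n/2\rceil$ minus the number of coordinates above $J$ that are outside the pairs of $A$, and put $i=i_0-\lfloor|B|/2\rfloor$.
By the law of large numbers, $m/n\to1/8$ and $(i_0-|u|)/n\to1/16$ in probability.
Since also $|B|\leq n/100$ with probability $1-o(1)$, we have $1\leq i\leq m$ with probability $1-o(1)$.

Condition on $B$, on the positions of the coordinates in $J$, and on all of $\mathcal F$ except the values of these coordinates.
This determines $i$ and $m$, and we assume $1\leq i\leq m$.
The density of $\nu_*$ is constant on the set of points with a coordinate in $J$.
So $v_1,\ldots,v_m$ are the sorted values of $m$ independent uniform points of $J$.
The median equals $v_{i_0-|u|}$ if this index is in $[m]$, and otherwise does not depend on $v_1,\ldots,v_m$.
Thus $\Delta(\med)$ is an affine function of $v_1,\ldots,v_m$, in which the coefficient of $v_i$ has absolute value
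\begin{equation*}
2^{-|B|}\binom{|B|}{\lfloor|B|/2\rfloor}\geq\frac1{2\sqrt n}.
\end{equation*}
Given the other values, $v_i$ is uniform between its two neighbors, where the endpoints of $J$ count as neighbors.
This interval contains a spacing of the sample, so it has length at least $1/(100n)$ with probability at least $(1-\frac1{25n})^m\geq0.96$.
A uniform point of an interval is at least a quarter of its length away from any given number with probability at least $1/2$.
Altogether, $|\Delta(\med)|\geq n^{-3/2}/800$ with probability at least $0.48-o(1)$.
Together with the bound on $\Delta(g)$, this gives $\E|\Delta(g)-\Delta(\med)|\geq n^{-3/2}/2000$ for large $n$.
\end{proof}
\end{theorem}

\section{Networks that attain the bounds}\label{sec:upper}

We give one construction for each term of the minimum in Theorem~\ref{thm:lower}.
Both start from an exponential sum that approximates a threshold.
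Its proof combines interpolation with Chebyshev polynomials, in the spirit of \citet{KLS96} and \citet{HV19}.

\begin{lemma}\label{lem:expsum}
For integers $K\geq t$ and $M\geq1$, there are finitely many $\beta_s\in\R$ and $p_s\in[0,1]$ with $p_s\leq18/M$ and $1\leq\sum_s|\beta_s|\leq e^{56KM}$ such that
\begin{equation*}
\Big|\sum_s\beta_s(1-p_s)^w-\one[w<t]\Big|\leq e^{-K}\qquad\text{for all }w\in\N_0.
\end{equation*}
\begin{proof}
For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.
This norm is submultiplicative.
The Chebyshev polynomial $T_M$ satisfies $\|T_M\|\leq3^M$, $|T_M|\leq1$ on $[-1,1]$, $T_M'\geq M^2$ on $[1,\infty)$, and $T_M(\cosh v)=\cosh(Mv)$.
Put
\begin{equation*}
\eta=\frac1{KM^2}\qquad\text{and}\qquad z_w=T_M\big(e^{\eta(2K-w)}\big).
\end{equation*}
Then $z_{2K}=1$, and $|z_w|\leq1$ for $w>2K$.
For $w<2K$ we have $z_w-z_{w+1}\geq M^2\eta=1/K$, so $z_w\geq2$ for $w\leq K$.
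As $e^{2/M^2}\leq1+8/M^2\leq\cosh(4/M)$, we also have $z_0\leq\cosh4<28$.
The Lagrange basis polynomials $P_0,\ldots,P_{2K}$ for the nodes $z_0,\ldots,z_{2K}$ therefore satisfy
\begin{equation*}
\|P_i\|\leq\frac{(29K)^{2K}}{i!\,(2K-i)!}\leq(29e)^{2K}\leq e^{9K}.
\end{equation*}
Define $P(z)=\sum_{i<t}(z/z_i)^{16K}P_i(z)$.
It has degree at most $18K$, and $\|P\|\leq K2^{-16K}e^{9K}\leq e^{-K}$.
Hence $P(z_w)=\one[w<t]$ for $w\leq2K$, and $|P(z_w)|\leq e^{-K}$ for $w>2K$.

Now expand $P(T_M(e^{2/M^2}v))=\sum_{s=0}^{18KM}\beta_sv^s$.
The coefficients sum to $P(z_0)=1$, and $\sum_s|\beta_s|\leq(3e^2)^{18KM}\leq e^{56KM}$.
Substituting $v=e^{-\eta w}$ proves the claim with $p_s=1-e^{-\eta s}\leq18/M$.
\end{proof}
\end{lemma}

We also need two elementary tools.
The first recovers a number from soft comparisons, and the second is the usual sampling argument.

\begin{lemma}\label{lem:levels}
Let $0<\delta\leq1$ and $\theta_j=1-j\delta$ for $1\leq j\leq\lceil2/\delta\rceil$.
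Let $v\in[-1,1]$, and let $s_j\in[0,1]$ satisfy $s_j=1$ if $v\leq\theta_j$ and $s_j=0$ if $v\geq\theta_j+\delta$.
Then $1-\delta\sum_js_j$ is within $\delta$ of $v$.
\begin{proof}
The sum $\sum_js_j$ lies between $\lfloor(1-v)/\delta\rfloor$ and $\lceil(1-v)/\delta\rceil$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:sampling}
Let $\Xi$ be a random function on a finite set $\Omega$ with $|\Xi|\leq V$, and let $\delta>0$.
Some average of $\lceil2V^2\delta^{-2}\log(4|\Omega|)\rceil$ realizations of $\Xi$ is within $\delta$ of $\E\Xi$ on $\Omega$.
\begin{proof}
By Hoeffding's inequality, an average of that many independent copies fails at a given point with probability at most $1/(2|\Omega|)$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:deep}
There is $C$ with the following property.
Let $0<\eps<1$ and $L=t+\log(1/\eps)$.
Every architecture with reach $C\sqrt{nL}\leq k\leq n$ admits a network of width at most $n^2e^{CnL/k}$ that is within $\eps$ of $\ord_t$ on $[-1,1]^n$.
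\begin{proof}
Apply Lemma~\ref{lem:expsum} with $K=t+\lceil\log(7/\eps)\rceil$ and $M=\lceil300n/k\rceil$, and put $b=\sum_s|\beta_s|$.
Then $K+\log b=O(nL/k)$.
For large $C$, the assumption on $k$ thus gives $be^{-k/3}\leq e^{-K}$.

Choose $s$ with probability $|\beta_s|/b$, and let $S$ contain each element of $[n]$ independently with probability $p_s$.
Given $s$, the set $S$ misses a fixed $U\subseteq[n]$ with probability $(1-p_s)^{|U|}$.
Since $np_s\leq0.06k$, we also have
\begin{equation*}
\Prob(|S|>k/2)\leq e^{-k/2}\,\E e^{|S|}\leq e^{-k/2+0.06(e-1)k}\leq e^{-k/3}.
\end{equation*}
Hence the mean of $\Xi(U)=b\sign(\beta_s)\one[|S|\leq k/2]\one[S\cap U=\emptyset]$ is within $2e^{-K}$ of $\one[|U|<t]$.
Lemma~\ref{lem:sampling} yields $O(nb^2e^{2K})$ sets $S_i$ of size at most $k/2$ and coefficients $\gamma_i$ with $\sum_i|\gamma_i|\leq b$ such that
\begin{equation*}
\Big|\sum_i\gamma_i\one[S_i\cap U=\emptyset]-\one[|U|<t]\Big|\leq3e^{-K}\qquad\text{for all }U\subseteq[n].
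\end{equation*}
Take $U=\{j:x_j>\theta\}$ and integrate over $\theta\in[-1,1]$.
With the convention $\max\emptyset=-1$, we obtain
\begin{equation}\label{eq:maxima}
\Big|\sum_i\gamma_i\big(1-\max_{j\in S_i}x_j\big)-\big(1-\ord_t(x)\big)\Big|\leq6e^{-K}.
\end{equation}

It remains to compute each maximum in \eqref{eq:maxima} up to $\delta=e^{-K}/b$, as the total error is then at most $7e^{-K}\leq\eps$.
Let $S$ be nonempty with $|S|\leq k/2\leq(r_1-1)d_2\cdots d_\ell$.
If $\ell=1$, one neuron computes the maximum over $S$.
If $\ell\geq2$, split $S$ into at most $d_2\cdots d_\ell$ groups $T$ of size at most $r_1-1$.
For each level $\theta_j$ of Lemma~\ref{lem:levels}, put
\begin{equation*}
s_j(x)=\max\Big\{0,\,1-\frac1\delta\sum_T\max\big\{0,\max_{i\in T}x_i-\theta_j\big\}\Big\}.
\end{equation*}
Each summand is one neuron of the first layer.
The later layers add the summands along a tree, whose root in layer $\ell$ also takes the outer maximum.
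This uses at most $k$ neurons per layer.
The values $s_j(x)$ satisfy the assumptions of Lemma~\ref{lem:levels} for $v=\max_{i\in S}x_i$.
The output layer forms all remaining sums.
The total width is $O(nb^2e^{2K}\cdot k/\delta)\leq n^2e^{CnL/k}$.
\end{proof}
\end{theorem}

For smaller reach, one hidden layer is already as good as any.
We pass from a Fourier series to a network by the method of \citet{Bar93}.

\begin{theorem}\label{thm:shallow}
For $0<\eps<1$, every architecture admits a network of width at most $e^{C_\eps\sqrt{nt}}$ that is within $\eps$ of $\ord_t$ on $[-1,1]^n$.
\begin{proof}
It suffices to treat one hidden layer of ReLUs.
Let $\delta=\eps/7$, and apply Lemma~\ref{lem:expsum} with $K=t+\lceil\log(1/\delta)\rceil$ and $M=\lceil\sqrt{n/t}\,\rceil$.
The polynomial
\begin{equation*}
Q(y)=\sum_s\beta_s\prod_{i=1}^n(1-p_sy_i)
\end{equation*}
is multilinear and within $\delta$ of $\one[|y|<t]$ on $\{0,1\}^n$.
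For $y\in[0,1]^n$, it is therefore within $\delta$ of the probability that independent bits with means $y_i$ contain fewer than $t$ ones.
Fix a smooth $2\pi$-periodic function $\zeta\colon\R\to[0,1]$ that equals $0$ on $[-2,0]$ and $1$ on $[\delta,3]$.
For $y_i=\zeta(x_i-\theta_j)$, the probability just described is $1$ if $\ord_t(x)\leq\theta_j$, and $0$ if $\ord_t(x)\geq\theta_j+\delta$.
By Lemma~\ref{lem:levels} and $\delta\lceil2/\delta\rceil\leq3$, the function
\begin{equation*}
R(x)=1-\delta\sum_jQ\big(\zeta(x_1-\theta_j),\ldots,\zeta(x_n-\theta_j)\big)
\end{equation*}
is within $4\delta$ of $\ord_t$ on the cube.

For a periodic function $f$ with Fourier coefficients $\hat f$, put $\|f\|_*=\sum_{w\in\mathbb Z^n}|\hat f(w)|(1+\|w\|_1)^2$.
This norm is submultiplicative and translation invariant, and $\|\zeta\|_*$ is finite and depends only on $\eps$.
Thus
\begin{equation*}
\|R\|_*\leq1+3e^{56KM}\big(1+18\|\zeta\|_*/M\big)^n\leq e^{C_\eps\sqrt{nt}}.
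\end{equation*}
Write $R(x)=\sum_w|\hat R(w)|\cos(w^\top x+\phi_w)$.
For $w\neq0$, the cosine is a function $f$ of $v=w^\top x/\|w\|_1\in[-1,1]$, and Taylor's formula reads
\begin{equation*}
f(v)=f(-1)+f'(-1)\max\{0,v+1\}+\int_{-1}^1f''(s)\max\{0,v-s\}\,ds.
\end{equation*}
The total mass of the coefficients here is at most $2(1+\|w\|_1)^2$.
So $R=\E\Xi$ on the cube, where $\Xi$ is $\pm V$ times a random ReLU neuron, possibly constant, and $V=1+2\|R\|_*$.
This neuron is bounded by $2$ on the cube and is $1$-Lipschitz in the maximum norm.
Apply Lemma~\ref{lem:sampling} on a $(\delta/V)$-net of the cube with at most $(3V/\delta)^n$ points.
By the Lipschitz bound, the resulting network is within $3\delta$ of $R$ on the whole cube.
Its width is $O(nV^2\delta^{-2}\log(3V/\delta))$, which has the claimed form.
\end{proof}
\end{theorem}

\section{Consequences for the role of depth and indegree}\label{sec:consequences}

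Fix an architecture, and let $W_\eps(t)$ be the least width of a network that is within $\eps$ of $\ord_t$ on $[-1,1]^n$.
The two preceding sections combine to our main result.

\begin{theorem}\label{thm:main}
There are $c,C>0$ such that, for every architecture of reach $k\leq cn$, every $t\leq\lceil n/2\rceil$ and every $0<\eps\leq1/30$,
\begin{equation*}
\exp\big(c\min\{\sqrt{nt},nt/k\}\big)\leq W_\eps(t)\leq n^2\exp\big(C_\eps\min\{\sqrt{nt},nt/k\}\big).
\end{equation*}
If moreover $k\geq C\sqrt{nL}$ for $L=t+\log(1/\eps)$, then
\begin{equation*}
e^{cnL/k}\leq W_\eps(t)\leq n^2e^{CnL/k}.
\end{equation*}
\begin{proof}
The lower bounds follow from Lemma~\ref{lem:ridge} and Theorem~\ref{thm:lower}, after decreasing $c$.
For the first we apply that theorem with error $1/30$.
For the second, $C\sqrt{nL}\leq cn$ ensures that $\eps\geq e^{-cn}$.
If $k\geq C\sqrt{nL}$, both upper bounds follow from Theorem~\ref{thm:deep}, since $L\leq C_\eps t$.
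Otherwise $\sqrt{nt}\leq C_\eps nt/k$, and Theorem~\ref{thm:shallow} applies.
\end{proof}
\end{theorem}

Thus depth, indegrees and ranks affect the order of the exponent only through the reach.
In particular, larger ranks after the first layer do not change it.

\begin{corollary}\label{cor:max}
Let $\dvec=\rvec=\mathbf2$, fix $0<\eps\leq1/30$, and let $n\to\infty$.
Then
\begin{equation*}
\log W_\eps(1)=
\begin{cases}
\Theta(\sqrt n)&\text{if }1\leq\ell\leq\frac12\log_2n,\\
\Theta(n/2^\ell)&\text{if }\frac12\log_2n\leq\ell\leq\log_2n-\log_2\log n.
\end{cases}
\end{equation*}
The width $W_\eps(1)$ is polynomial in $n$ if and only if $\ell\geq\log_2n-\log_2\log n-O(1)$.
\begin{proof}
Apply Theorem~\ref{thm:main} with $k=2^\ell$, and note that $W_\eps(1)$ does not increase with $\ell$.
\end{proof}
\end{corollary}

So at polynomial width, tolerating a constant error saves only about $\log_2\log n$ of the $\lceil\log_2n\rceil$ layers that exact representation takes.
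We close with a quantitative form of the separation between sparse and fully connected networks due to \citet{GH25}.

\begin{corollary}\label{cor:dense}
There is $c>0$ such that, for every $n$, some function $f\colon\R^n\to[-1,1]$ has the following properties.
\begin{enumerate}
\item It is within $1/60$ of the median on $[-1,1]^n$.
\item It is computed by a fully connected ReLU network with two hidden layers and width $240n$, and with the same width by every architecture with $d_2\cdots d_\ell\geq2n$.
\item For each $k\leq cn$ there is an absolutely continuous probability measure $\mu$ on $[-1,1]^n$ such that every network $g$ of reach $k$ with $\|g-f\|_{L^2(\mu)}\leq1/60$ has width at least $e^{cn}$.
\end{enumerate}
\begin{proof}
Let $t=\lceil n/2\rceil$, $\delta=1/60$ and $\clip(v)=\max\{0,v\}-\max\{0,v-1\}$.
With $\theta_j=1-j\delta$, put
\begin{equation*}
f(x)=1-\delta\sum_{j=1}^{120}\clip\Big(t-\sum_{i=1}^n\clip\big((x_i-\theta_j)/\delta\big)\Big).
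\end{equation*}
The first claim follows from Lemma~\ref{lem:levels}.
The second holds because each inner sum involves $2n$ ReLUs, which can be added along a tree.
For the third, apply Theorem~\ref{thm:lower} with $\eps=1/30$ and the triangle inequality.
\end{proof}
\end{corollary}

The function $f$ has Lipschitz constant $O(\sqrt n)$.
After rescaling, the case $\ell=1$ therefore separates two hidden layers from one for a bounded $1$-Lipschitz target, with unrestricted weights and constant error, on a domain of radius $O(n)$.
\citet{Saf26} asks for such a separation with polynomial, or ideally constant, radius.
The corollary gives the former but not the latter.

\section*{Discussion}
The number of linear forms that one neuron can see was known to limit what sparse networks represent exactly.
We have shown that the same number determines, up to constants in the exponent and a polynomial factor, the width they need to approximate order statistics.
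Our constructions use only maxout units, while the lower bounds allow arbitrary activations and weights.
For these targets, neither freedom improves the order of the exponent.

Some ranges remain open.
We have not optimized the constants, and the lower bounds require $k\leq cn$.
For $\dvec=\rvec=\mathbf2$ this leaves a constant number of depths near $\log_2n$ at which the width needed for the median is undetermined.
For $k$ below $\sqrt{nL}$, our bounds match only at fixed accuracy.
Finally, Theorem~\ref{thm:restriction} makes no reference to the target, and it would be interesting to know for which other functions it gives the right width.

\end{document}
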